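# A Short Convergence Proof for Anytime-Feasible Resource Allocation With Increasing Lipschitz Links and Bounded Symmetric Delays

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper gives one short proof of feasibility and convergence for the three sum-preserving allocation protocols of Doostmohammadian *et al.* (2022). Their convergence theorems are false as printed: they assume a sector bound on the link nonlinearity, whereas the argument uses bounds on its slopes. We prove convergence for every strictly increasing Lipschitz nonlinearity, and show that no other nondecreasing map admits a step-size guarantee of the claimed kind. Costs are smooth and strongly convex. The network is uniformly connected, and is either weight-balanced without delays or undirected with bounded symmetric delays. The constant in our step-size bound is optimal for every maximum delay. With the original constants read as slope bounds, our step-size range contains the original one on all delay-free undirected networks and at least half of it in the other cases, where the original range fails in general. The proof applies one descent inequality to the allocation that would result if all pending messages were delivered.

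**INDEX TERMS** Anytime feasibility, balanced digraphs, distributed resource allocation, time-varying delays.

## I. INTRODUCTION

A group of agents can divide a fixed resource by trading it in proportion to the differences of their marginal costs. Such trades conserve the total, so the algorithm can be stopped at any time. In practice, the marginal costs are distorted by a link nonlinearity $g$, arrive late, and travel over a changing network. The main theorem of [1] asserts that the allocation nevertheless converges to the optimizer for small step sizes. It is stated without delays in [1, Theorem 1] and for two delayed protocols in [1, Theorems 2 and 3].

That statement needs a correction before it can be proved. It assumes that $g$ is odd and nondecreasing, with $0<\kappa\le g(z)/z\le K$. The proof of [1, Lemma 1] uses instead

$$\kappa\le \frac{g(q)-g(p)}{q-p}\le K\qquad (p\ne q), \tag{1}$$

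which does not follow. Under the printed assumption, $g$ may be constant on an interval, and two agents can then stall away from the optimizer at every step size (Section IV). We therefore do not prove the literal statement. We prove its conclusion under a condition weaker than (1), and show that this condition is necessary.

### A. RELATED LITERATURE

The linear protocol goes back to [2]. It was analyzed on fixed networks in [3] and on changing networks in [4], and a faster variant is given in [5]. The nonlinear scheme of [1] is developed further under sector bounds in [6], [7].

The closest recent work is [8]. It observes that equilibria under logarithmic quantization need not be optimal. For a momentum method with a different delay convention, it proves practical stability by a Lyapunov–Krasovskii analysis, and exact convergence in the absence of quantization. Its graph is static, connected and undirected, and it expressly makes no convergence claim under uniform connectivity [8, Remark 4].

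Our tools are known. The integral of a nonlinearity is a classical Lyapunov function of Lur'e type, used in [9] for continuous-time consensus with a strictly increasing nonlinearity on a fixed digraph. Virtual iterates come from the analysis of asynchronous stochastic gradient methods [10], [11], [12]. Absorbing delay errors by summing over time is standard [13], and the factor $2\bar\tau+1$, for maximum delay $\bar\tau$, appears for asynchronous coordinate descent in [14]. Controlling squared gradient differences on a changing network follows the linear theory [4]. We combine these tools for the protocols of [1] and show that the result is sharp.

### B. MAIN CONTRIBUTIONS

(i) Theorem 1 proves the corrected versions of all three theorems of [1] by one three-step argument. It covers uniformly connected networks that are either balanced and delay-free, or undirected with bounded symmetric delays.

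Two choices make the argument short. First, we integrate the *transmitted* marginal costs instead of following the true cost. The mixed term $\nabla F^\top Lg(\nabla F)$ estimated in [1] is then replaced by a sum of squares, even on digraphs. Second, we count each trade when it is sent. The Lyapunov function then needs no history terms, and switching and delays need no separate cases. No lower eigenvalue estimate, level-set geometry, compactness argument or invariance principle is used.

(ii) Theorem 2 shows that a nondecreasing $g$ must be strictly increasing and Lipschitz if a step-size threshold is to work for all demands and initial states. Theorem 3 shows that the constant in our threshold cannot be increased. Remark 2 compares this threshold with those of [1].

### C. PAPER ORGANIZATION

Section II gives the assumptions and one elementary lemma. Section III contains the protocol and the proof. Section IV gives the necessity results and counterexamples, none of which is needed for the proof. Section V concludes.

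## II. PROBLEM STATEMENT

*General Notation:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\mathbf 1$ is the all-ones vector. For symmetric matrices, $M\preceq L$ means that $L-M$ is positive semidefinite.

The allocation problem is

$$\min_{\mathbf x\in\mathcal S_b} F(\mathbf x)=\sum_{i=1}^n f_i(x_i),\qquad \mathcal S_b=\{\mathbf x\in\mathbb R^n:\mathbf 1^\top\mathbf x=b\}. \tag{2}$$

**Assumption 1:** Each $f_i:\mathbb R\to\mathbb R$ satisfies $0<2v<f_i''<2u$.

Each $f_i'$ is then a continuous increasing bijection of $\mathbb R$, so $\sum_i(f_i')^{-1}(\psi)=b$ has a unique root $\psi^*$. The number $x_i^*=(f_i')^{-1}(\psi^*)$ uniquely minimizes $f_i(t)-\psi^*t$. Summing over $i$ shows that $\mathbf x^*$ is the unique optimizer of (2).

### A. PRELIMINARY DEFINITIONS AND LEMMA

At time $k$ the network has weights $W_{ij}(k)\ge0$, with $W_{ii}(k)=0$. Its Laplacian is defined by $(L(k)\mathbf z)_i=\sum_jW_{ij}(k)(z_i-z_j)$.

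**Assumption 2:** The weights are bounded and balanced, i.e., $\sum_jW_{ij}(k)=\sum_jW_{ji}(k)$. There are $w>0$ and $B\ge0$ such that, for every $k$, the links having weight at least $w$ at some time in $[k,k+B]$ form a connected graph when directions are ignored.

The constant $w$ makes explicit a uniformity that [1] uses by treating the algebraic connectivity of the union graph as a positive constant. It exists automatically for uniformly connected switching among finitely many weighted graphs. Some such condition is needed, since two agents joined by small summable weights need not reach agreement.

**Lemma 1:** Let $L$ be a balanced Laplacian whose degrees $\sum_jW_{ij}$ are at most $d$. Then $\mathbf 1^\top L=0$ and, for all $\mathbf z$,

$$\mathbf z^\top L\mathbf z=\tfrac12\sum_{i,j}W_{ij}(z_i-z_j)^2, \tag{3}$$

$$\|L\mathbf z\|^2\le\Lambda\,\mathbf z^\top L\mathbf z, \tag{4}$$

with $\Lambda=2d$. If $L$ is symmetric, (4) holds for a given $\Lambda>0$ exactly when $L\preceq\Lambda I$. In that case the Laplacian $M$ of any undirected subgraph also satisfies $\|M\mathbf z\|^2\le\Lambda\,\mathbf z^\top L\mathbf z$.

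*Proof:* Balance gives $\mathbf 1^\top L=0$ and, on expanding the squares, the familiar identity (3) [15]. By Cauchy–Schwarz, $(L\mathbf z)_i^2\le d\sum_jW_{ij}(z_i-z_j)^2$, and summing gives (4). The symmetric criterion follows by diagonalizing $L$. Finally, (3) gives $0\preceq M\preceq L\preceq\Lambda I$, so $M^2\preceq\Lambda M\preceq\Lambda L$. ■

From now on, $\Lambda>0$ is any constant for which (4) holds for every $L(k)$.

## III. THE NONLINEAR PROTOCOL WITH AND WITHOUT TIME-DELAYS

At time $s\ge0$, agent $i$ transmits $\varphi_i(s)=g(f_i'(x_i(s)))$. The resulting trade with agent $j$ is applied $\tau_{ij}(s)$ steps later:

$$x_i(k+1)=x_i(k)-\eta\sum_{j}\ \sum_{s\ge0:\ s+\tau_{ij}(s)=k}W_{ij}(s)\big(\varphi_i(s)-\varphi_j(s)\big). \tag{5}$$

This is [1, eq. (32)]. The time index of the weights is suppressed there, and we take it to be the sending time. Without delays, (5) becomes [1, eq. (14)], namely

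$$\mathbf x(k+1)=\mathbf x(k)-\eta L(k)\varphi(k). \tag{6}$$

The double time-scale protocol [1, eq. (31)] is also (6), with $k$ counting the updates and Assumption 2 imposed on the graphs used at those updates. It is therefore covered by the delay-free case.

**Assumption 3:** The map $g:\mathbb R\to\mathbb R$ is nondecreasing and $K$-Lipschitz, with $K>0$.

**Assumption 4:** The delays are arbitrary integers in $[0,\bar\tau]$. If $\bar\tau\ge1$, then $W_{ij}(k)=W_{ji}(k)$ and $\tau_{ij}(k)=\tau_{ji}(k)$, as in [1, Assumption 5].

### A. PROOF OF FEASIBILITY AND CONVERGENCE

**Theorem 1 (Feasibility & Convergence):** Let Assumptions 1–4 hold, let $\mathbf x(0)\in\mathcal S_b$, and let

$$0<\eta<\frac{1}{(2\bar\tau+1)\,uK\Lambda}. \tag{7}$$

Then the iterates of (5) stay in $\mathcal S_b$, and $\varphi_i(k)\to g(\psi^*)$ for all $i$. If $g$ is strictly increasing, or merely takes the value $g(\psi^*)$ only at $\psi^*$, then $\mathbf x(k)\to\mathbf x^*$.

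*Proof:* Put $e_k=(\varphi(k)^\top L(k)\varphi(k))^{1/2}$ for $k\ge0$, and $e_k=0$ for $k<0$.

*Step 1: Count each trade when it is sent.* Define

$$\mathbf y(0)=\mathbf x(0),\qquad \mathbf y(k+1)=\mathbf y(k)+\delta_k,\qquad \delta_k=-\eta L(k)\varphi(k).$$

The vectors $\mathbf x(k)$ and $\mathbf y(k)$ differ by the pending trades:

$$\mathbf x(k)-\mathbf y(k)=\eta\sum_{s=\max\{0,k-\bar\tau\}}^{k-1}M(s,k)\varphi(s).$$

Here $M(s,k)$ is the Laplacian of the links at time $s$ with $s+\tau_{ij}(s)\ge k$. The sum is empty if $\bar\tau=0$, and otherwise these links form an undirected subgraph. All the Laplacians involved have zero column sums, so $\mathbf x(k)\in\mathcal S_b$. Lemma 1 gives

$$\|\delta_k\|\le\eta\sqrt\Lambda\,e_k,\qquad \|\mathbf x(k)-\mathbf y(k)\|\le\eta\sqrt\Lambda\sum_{r=1}^{\bar\tau}e_{k-r}. \tag{8}$$

*Step 2: Sum one descent inequality.* Let

$$V(\mathbf x)=\sum_{i=1}^n\int_{x_i^*}^{x_i}\big(g(f_i'(t))-g(\psi^*)\big)\,dt.$$

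The $i$th integrand is nondecreasing and vanishes at $x_i^*$, so $V\ge0$. The gradient of $V$ is $2uK$-Lipschitz, and $\nabla V(\mathbf x(k))=\varphi(k)-g(\psi^*)\mathbf 1$. In particular, $\nabla V(\mathbf x(k))^\top\delta_k=-\eta e_k^2$. Hence

$$\begin{aligned}
V(\mathbf y(k+1))-V(\mathbf y(k))&=\int_0^1\nabla V(\mathbf y(k)+t\delta_k)^\top\delta_k\,dt\\
&\le-\eta e_k^2+uK\big(\|\delta_k\|^2+2\|\delta_k\|\,\|\mathbf y(k)-\mathbf x(k)\|\big)\\
&\le-\eta e_k^2+uK\Lambda\eta^2\Big(e_k^2+\sum_{r=1}^{\bar\tau}(e_k^2+e_{k-r}^2)\Big),
\end{aligned} \tag{9}$$

where the last line uses (8) and $2e_ke_{k-r}\le e_k^2+e_{k-r}^2$. Summing over $0\le k<N$ and using $V\ge0$ gives

$$\eta\big(1-(2\bar\tau+1)uK\Lambda\eta\big)\sum_{k=0}^{N-1}e_k^2\le V(\mathbf x(0)).$$

The coefficient on the left is positive by (7), so $e_k\to0$.

*Step 3: Identify the limit.* By (8), $\mathbf x(k+1)-\mathbf x(k)\to0$, and hence $\varphi(k+1)-\varphi(k)\to0$. If $W_{ij}(s)\ge w$ for some $s\in[k,k+B]$, then (3) gives

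$$|\varphi_i(k)-\varphi_j(k)|\le\max_{k\le s\le k+B}\Big(\sqrt{2/w}\;e_s+2\|\varphi(s)-\varphi(k)\|\Big).$$

The right-hand side tends to zero. Any two agents are joined by at most $n-1$ such links, so $\max_i\varphi_i(k)-\min_i\varphi_i(k)\to0$.

Since $\mathbf x(k)$ and $\mathbf x^*$ have the same sum, some $x_i(k)\le x_i^*$ and some $x_j(k)\ge x_j^*$. Thus $\min_i\varphi_i(k)\le g(\psi^*)\le\max_i\varphi_i(k)$, and every $\varphi_i(k)$ tends to $g(\psi^*)$.

Finally, suppose that $g$ takes this value only at $\psi^*$. For each $\varepsilon>0$ we eventually have

$$g(f_i'(x_i^*-\varepsilon))<\varphi_i(k)<g(f_i'(x_i^*+\varepsilon)).$$

By monotonicity, this forces $|x_i(k)-x_i^*|<\varepsilon$. ■

### B. CONVERGENCE AND STEP-SIZE DISCUSSIONS

**Remark 1 (Nonlinearities):** Theorem 1 gives $\mathbf x(k)\to\mathbf x^*$ for every $g$ satisfying (1), but it needs neither oddness nor a positive lower slope. For example, it gives exact convergence under clipping whenever $\psi^*$ lies strictly inside the unclipped range.

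**Remark 2 (Step sizes):** Assume (1). Let $\lambda_2\le\lambda_n$ be the extreme nonzero eigenvalues of $(L+L^\top)/2$. For switching networks, [1] takes them from the union graph, and we use only that $\lambda_n$ then bounds the corresponding eigenvalues of each instantaneous graph. The threshold in [1, eq. (23)] is

$$\bar\eta=\frac{\kappa\lambda_2}{u\lambda_n^2K^2}=\frac{\rho}{uK\lambda_n},\qquad \rho:=\frac{\kappa\lambda_2}{K\lambda_n}\le1.$$

Lemma 1 allows $\Lambda=\lambda_n$ on undirected networks. It allows $\Lambda=2\lambda_n$ on balanced digraphs, since the degrees are the diagonal entries of $(L+L^\top)/2$. In units of $1/(uK\lambda_n)$, the thresholds compare as follows.

| Setting | Claimed in [1] | Proved here | The claimed range is covered |
|---|---|---|---|
| (6), undirected | $\rho$ | $1$ | always |
| (6), balanced digraph | $\rho$ | $1/2$ | if $\rho\le 1/2$ |
| (5), undirected | $\rho/(\bar\tau+1)$ | $1/(2\bar\tau+1)$ | if $\rho\le(\bar\tau+1)/(2\bar\tau+1)$ |

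Thus $\rho\le1/2$ suffices in every row. All the network spectra reported in the simulations of [1] give $\rho<0.1$. For larger $\rho$, our range in the last two rows may be smaller, by a factor of at most two. Examples 2 and 3 show that the claimed ranges in those rows are false in general.

On a fixed digraph one may also take $\Lambda=\|L\|^2/\lambda_2$. Then (7), with $\bar\tau=0$, covers all of $\eta<\bar\eta$ once $\lambda_n$ is replaced by $\|L\|$. This is the quantity that the estimate in [1, Corollary 1] requires.

**Remark 3 (Linear rate):** Assume (1), $\bar\tau=0$ and a fixed network. Let $\bar\varphi$ be $\varphi(k)$ with its mean subtracted. Since $V$ is $2v\kappa$-strongly convex and $\mathbf x(k)-\mathbf x^*\perp\mathbf 1$,

$$V(\mathbf x(k))\le\bar\varphi^\top(\mathbf x(k)-\mathbf x^*)-v\kappa\|\mathbf x(k)-\mathbf x^*\|^2\le\frac{\|\bar\varphi\|^2}{4v\kappa}\le\frac{e_k^2}{4v\kappa\lambda_2}.$$

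Combining this with (9) and $v\kappa\|\mathbf x-\mathbf x^*\|^2\le V(\mathbf x)\le uK\|\mathbf x-\mathbf x^*\|^2$ gives, under (7),

$$\|\mathbf x(k)-\mathbf x^*\|^2\le\frac{uK}{v\kappa}\Big(1-4v\kappa\lambda_2\eta(1-uK\Lambda\eta)\Big)^k\|\mathbf x(0)-\mathbf x^*\|^2.$$

## IV. NECESSITY OF THE CONDITIONS

Throughout this section $f_i(t)=t^2/2$ and all links have weight one. Thus $\mathbf x^*=(b/n)\mathbf 1$, and $u$ can be any number greater than $1/2$.

### A. THE NONLINEARITY

Both $\bar\eta$ and (7) are independent of $b$ and $\mathbf x(0)$. Together with Theorem 1, the next result identifies exactly which nondecreasing maps admit such a threshold.

**Theorem 2:** Let $g$ be nondecreasing, and consider (6) for two agents joined by a fixed undirected link. Suppose there is $\eta_0>0$ such that $\mathbf x(k)\to\mathbf x^*$ for all $0<\eta<\eta_0$, all $b$ and all $\mathbf x(0)\in\mathcal S_b$. Then $g$ is strictly increasing and $1/\eta_0$-Lipschitz.

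*Proof:* Take $\mathbf x(0)=(p,q)$ with $p<q$, and let $m=(g(q)-g(p))/(q-p)$. If $m=0$, the state never moves. If $m>1/\eta_0$, the step size $\eta=1/m$ exchanges $p$ and $q$ forever. Hence $0<m\le1/\eta_0$. ■

**Example 1:** Let $g$ be odd, and equal to $z$ on $[0,1]$, to $1$ on $[1,2]$, and to $z/2$ on $[2,\infty)$. It satisfies [1, Assumption 3] with $\kappa=1/2$ and $K=1$. The state $(1,2)$ is stationary for all step sizes and delays, although the optimizer is $(3/2,3/2)$. This refutes [1, Theorems 1–3] as printed. Logarithmic quantizers stall in the same way, as noted in [8, Lemma 2 and Remark 10].

### B. THE STEP SIZE

Now let $g(z)=z$, so that $\kappa=K=1$.

**Example 2:** On the directed three-cycle, $\lambda_2=\lambda_n=3/2$. With $u=0.51$, the threshold of [1] is $\bar\eta>1.3$. Yet for $\eta=1$, protocol (6) permutes the three states cyclically forever.

**Example 3:** Take two agents with constant delay $2$, and let $2\eta=a:=(\sqrt5-1)/2$. With $u=0.51$ we have $\eta<0.31<\bar\eta/3$, so [1, Theorem 3] permits this step size. The difference $z=x_1-x_2$ satisfies $z(0)=z(1)=z(2)$ and

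$$z(k+3)=z(k+2)-az(k).$$

The chosen $a$ is the classical stability limit of this recursion [16]. Indeed, since $a(1+a)=1$, the sequence $h(k)=z(k+1)+az(k)$ satisfies

$$h(k+2)=(1+a)h(k+1)-h(k).$$

As $1+a=2\cos(\pi/5)$, this sequence is periodic. If $z(0)\ne0$, then $h(0)\ne0$, so $z(k)\not\to0$.

**Theorem 3 (Sharpness):** For every $\bar\tau\ge0$ and $C>1$, Theorem 1 becomes false if the upper bound in (7) is multiplied by $C$. This holds even for quadratic costs and linear links on switching undirected networks.

*Proof:* Take an odd $n>2\bar\tau+1$, and put

$$\theta=\frac{2\pi}{n},\qquad \sigma=\bar\tau+\frac12,\qquad \eta=\frac{\sin(\theta/2)}{\sin(\sigma\theta)}.$$

Use the round-robin schedule that links distinct agents $i,j$ at time $k\ge0$ when $i+j+2k+1\equiv0\pmod n$. Each graph is a matching, so we may take $\Lambda=2$. Every pair meets once in any $n$ consecutive steps, so Assumption 2 holds. Give every message delay $\bar\tau$. Then (5) reads

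$$\mathbf x(k+1)=\mathbf x(k)-\eta L(k-\bar\tau)\mathbf x(k-\bar\tau),$$

where terms with a negative time index are zero.

Let $p_i(k)=\cos((i+k)\theta)$ and $\alpha=(i+k+\frac12)\theta$. Passing from $i$ to its partner changes $\alpha$ to $-\alpha$ modulo $2\pi$, and an unmatched agent has $\sin\alpha=0$. Therefore

$$p_i(k+1)-p_i(k)=-2\sin\alpha\,\sin(\theta/2),$$

$$\big(L(k)\mathbf p(k+\bar\tau+1)\big)_i=-2\sin\alpha\,\sin(\sigma\theta).$$

It follows that the quantity

$$Q(k)=\mathbf p(k)^\top\mathbf x(k)-\eta\sum_{s=k-\bar\tau}^{k-1}\mathbf p(s+\bar\tau+1)^\top L(s)\mathbf x(s)$$

is conserved, because

$$Q(k+1)-Q(k)=\big(\mathbf p(k+1)-\mathbf p(k)-\eta L(k)\mathbf p(k+\bar\tau+1)\big)^\top\mathbf x(k)=0.$$

Start from $\mathbf x(0)=\mathbf p(0)$, so that $b=0$ and $\mathbf x^*=\mathbf 0$. Then $Q(k)=\|\mathbf p(0)\|^2>0$ for all $k$. Since $\mathbf p$ and $L$ are bounded, $\mathbf x(k)$ cannot tend to $\mathbf 0$.

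As $n\to\infty$ and $u\downarrow1/2$, both $\eta$ and the bound in (7) tend to $1/(2\bar\tau+1)$. Their ratio is therefore eventually below $C$. ■

## V. CONCLUSION

For strictly increasing Lipschitz links, under Assumptions 1, 2 and 4, feasibility and convergence of the protocols of [1] follow from a single descent inequality along the virtual allocation. This class of nondecreasing nonlinearities cannot be enlarged if the step-size threshold is to hold for all demands and initial states. The constant in (7) is optimal over the admissible networks, although a particular network may allow larger steps. Quantized links fall outside the class, and call for approximate guarantees such as those of [8].
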